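# Orienting the true skeleton from sample-limit scores is $\mathrm{P}^{\mathrm{NP}}$-complete for faithful Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Max-Min Hill-Climbing algorithm (MMHC) learns the skeleton of a Bayesian network and then searches inside it for the best-scoring structure. We ask how hard this search is under the assumptions that make the first phase correct. The distribution is faithful, the skeleton is the true one, and the input consists of the exact sample-limit scores of the parent sets that the skeleton allows. We show that finding the orientation is $\mathrm{P}^{\mathrm{NP}}$-complete under deterministic reductions, even for strictly positive networks with maximum degree three and bounded domains. Under the randomized Exponential Time Hypothesis it takes time $2^{\Omega(n)}$ on $n$ variables. The same networks are learned in polynomial time if a scored parent set may contain one non-neighbor. Our networks contain superpolynomially weak dependencies. We prove that every such reduction needs them, unless the polynomial hierarchy collapses.

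**Keywords:** Bayesian networks · Structure learning · Faithfulness · Computational complexity

## 1. Introduction

MMHC (Tsamardinos, Brown & Aliferis, 2006) combines the two main approaches to learning Bayesian networks. Its first phase, MMPC, uses independence tests to find the neighbors of each variable. Its second phase orients the edges by a greedy search that only considers parents among those neighbors. For faithful distributions and correct tests, the first phase provably returns the true skeleton. The second phase can fail even with unlimited data (Nandy, Hauser & Maathuis, 2018).

It is natural to blame the greedy search. The true structure lies in the restricted space, and in the limit it is the unique optimum up to equivalence. Faithful networks of bounded degree can also be learned in polynomial time by other means. *Could a better search, given the same scores, make the second phase both correct and efficient?*

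We show that, for exact sample-limit scores, it could not unless $\mathrm P=\mathrm{NP}$. The problem is complete for $\mathrm{P}^{\mathrm{NP}}$, the class of problems solvable in polynomial time with a satisfiability oracle. This is also the upper bound for arbitrary scores, so faithfulness does not lower the worst-case complexity class.

The difficulty is that scores cannot be chosen freely. A faithful network that reproduces a table of scores is itself a proof that no other equivalence class scores as well. A reduction must therefore supply a small network that proves a formula has no better solution, and it must compute the scores of that network without knowing the solution. We construct such a proof from a single rare state of the network. The resulting dependencies can be as weak as $2^{-n^{\delta}}$, where $\delta>0$ is any fixed constant.

## 2. Background

Let $\mathcal V$ be a set of $n$ discrete variables. A Bayesian network is a directed acyclic graph (DAG) $G$ on $\mathcal V$ with a distribution $P$ that factorizes over $G$. It is *faithful* if the conditional independencies of $P$ are exactly the d-separations of $G$. We write $\mathbf{PC}_X$ for the neighbors of $X$. Entropy $H$ and mutual information $I$ are measured in bits.

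A triple $X-Z-Y$ is *unshielded* if $X$ and $Y$ are not adjacent. Two DAGs are equivalent exactly when they have the same skeleton and unshielded colliders (Verma & Pearl, 1990). The *PDAG* of $G$ directs the edges on which all equivalent DAGs agree. The Structural Hamming Distance (SHD) counts the pairs of variables on which two PDAGs differ.

**Definition 1.** A network has *margin* $\lambda$ if $I(X;Y\mid S)\ge\lambda$, for $S\subseteq\mathcal V\setminus\{X,Y\}$, in each of the following cases:

1. $X$ and $Y$ are adjacent.
2. $X-Z-Y$ is an unshielded collider and $Z\in S$.
3. $X-Z-Y$ is an unshielded non-collider and $Z\notin S$.

This is restricted strong faithfulness (see Uhler et al., 2013), stated with mutual information. Every faithful network has a positive margin.

## 3. The orientation problem

As the sample grows, the BDeu, BIC and AIC scores per training case of a DAG $D$ converge to $-\mathrm{cost}(D)$, where

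$$\mathrm{cost}(D)=\sum_{X}H(X\mid \mathbf{Pa}^D_X).$$

A search restricted to the skeleton uses only the numbers $H(X\mid S)$ with $S\subseteq\mathbf{PC}_X$. We call them the *local table*. We study the second phase under three assumptions:

1. The distribution is faithful to a DAG on the observed variables.
2. The search is given the true skeleton and the domain sizes.
3. The search is given the exact local table, and nothing else about the distribution.

**Definition 2.** An *instance* consists of an undirected graph, domain sizes, and a table of finite binary fractions. It is *valid* if some faithful network has exactly this skeleton, these domain sizes and this local table. Given a valid instance and an ordered pair $(X,Y)$, the problem ORIENT asks whether the PDAG of the network contains $X\to Y$.

The answer is well defined, because the DAGs of least cost inside the skeleton are exactly those equivalent to the true one (Lemma 1). All proofs are in Appendix A.

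**Theorem 1.** *The PDAG of a valid instance can be computed in polynomial time with an NP oracle. Conversely, there is a constant $r$ such that, for every $\delta\in(0,1)$, every language in $\mathrm{P}^{\mathrm{NP}}$ has a deterministic polynomial-time many-one reduction to ORIENT with the following properties.*

1. *Every instance produced is valid. It comes from a strictly positive faithful network with maximum degree three, at most $r$ values per variable, and margin $2^{-n^\delta}$.*
2. *The answer can be read in polynomial time from any PDAG within SHD $n^{1-\delta}$ of the true one.*

The theorem covers any search strategy that works from the local table, including TABU search, simulated annealing and integer programming.

## 4. Encoding a formula in a network

The construction has three ingredients.

**Switches.** We make the direction of most edges public. Each remaining edge is the middle of a path $R\to A-B\to O$, which we call a *switch*. Adding independent local components lets us set the whole table to public values, subject to one condition per switch. The quantity $I(R;B)-I(R;B\mid A)$ can be raised if $A\to B$ and lowered if $B\to A$. It therefore suffices to put this quantity on the correct side of a public threshold.

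**A rare state.** Each Boolean variable $x$ of a formula gets two switches, $(x,0)$ and $(x,1)$. The network draws a random assignment $s$, and both switches normally carry $s_x$. If $s$ satisfies the formula, switch $(x,b)$ carries $b$ instead. When the solution $w$ is unique, the switches $(x,w_x)$ still carry independent fair bits, so they can be sources of the network. The opposite switches become slightly biased, which places them below the threshold.

For example, take a formula on $x_1,x_2$ whose only solution is $11$. The four equally likely states are:

| $s$ | $(x_1,0)$ | $(x_1,1)$ | $(x_2,0)$ | $(x_2,1)$ |
|---|---|---|---|---|
| 00 | 0 | 0 | 0 | 0 |
| 01 | 0 | 0 | 1 | 1 |
| 10 | 1 | 1 | 0 | 0 |
| 11 | 0 | 1 | 0 | 1 |
| entropy | 0.81 | 1 | 0.81 | 1 |

A threshold of $0.9$ separates the two kinds of switch, and it can be chosen without knowing $w$.

**Stages.** A formula may have many solutions, and we encode the lexicographically least. For each position where that solution has a 1, a separate copy of the formula expresses that a 0 was impossible there. The copy has only a default solution, so the rare state applies to it. We mix the copies with rapidly decreasing probabilities.

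## 5. Time complexity of the orientation phase

At maximum degree three, exhaustive search examines at most $2^{3n/2}$ orientations. This is optimal up to the constant in the exponent, assuming the randomized Exponential Time Hypothesis (ETH). That hypothesis states that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $\nu$ variables in time $O(2^{c\nu})$.

**Theorem 2.** *Assume the randomized ETH. There is $\eta>0$ such that no bounded-error algorithm running in time $O(2^{\eta n})$ finds the PDAG of every valid instance with maximum degree three, at most $r$ values per variable, and $O(n)$-bit table entries.*

The small margin in Theorem 1 is needed for a result of that kind.

**Theorem 3.** *Suppose that a polynomial-time many-one reduction from SAT to ORIENT produces only instances of faithful networks with bounded degree, bounded domains and margin $n^{-k}$, for a constant $k$. Then $\mathrm{coNP}\subseteq\mathrm{MA}$, and the polynomial hierarchy collapses.*

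## 6. Related work

Chickering (1996) proved that optimizing a Bayesian score is NP-hard. Chickering, Heckerman and Meek (2004) proved hardness in the sample limit, even with independence and information oracles. Their distributions are obtained by hiding variables, and need not be faithful to a DAG on the observed ones. Like both reductions, ours encodes a feedback set in the directions of edges.

Restricted search was already known to be NP-hard without faithfulness (Friedman, Nachman & Pe'er, 1999). Perrier, Imoto and Miyano (2008) gave an exact exponential-time algorithm for it. For arbitrary scores, Ordyniak and Szeider (2013) proved hardness at maximum degree four, and linear-time solvability at bounded degree and treewidth. The latter covers degree two, so the degree in Theorem 1 is the least possible. Ganian and Korchemna (2021) refine this parameterized analysis.

The closest result under faithfulness is that of Nandy, Hauser and Maathuis (2018). They give a four-variable example on which restricted hill-climbing and restricted equivalence search fail in the limit. They restore consistency by admitting some edges outside the skeleton. Linusson, Restadh and Solus (2023) instead stay on the skeleton and enlarge the set of moves. By Theorem 1, no such enlargement yields a polynomial-time search that is correct on all valid instances, unless $\mathrm P=\mathrm{NP}$.

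Our proof borrows several ideas. The coordinates in Lemma 2 are, up to sign, the interaction informations of McGill (1954). The link between fixed points of a circuit and feedback vertex sets comes from guessing games and Boolean networks (Riis, 2007; Aracena, 2008). Bridoux et al. (2022) encode satisfiability in the number of such fixed points. Representing a constraint by a clique of its satisfying tuples follows Feige et al. (1996).

## 7. PC vs. restricted search

The hard networks are easy for the PC algorithm (Spirtes, Glymour & Scheines, 2000). The following restates its orientation rule in terms of scores.

**Proposition 1.** *Consider a valid instance from a network of maximum degree three with known margin $\lambda$. Suppose we are also given $H(X\mid S\cup\{Y\})$ to within $\lambda/4$, for all $S\subseteq\mathbf{PC}_X$ and all $Y$ at distance two from $X$. Then the PDAG can be found in polynomial time.*

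For the networks of Theorem 1, this requires $O(n)$ further scores of $O(n^\delta)$ bits each. Weak dependencies alone therefore do not explain the hardness. MMPC has already found separating sets that decide every unshielded triple, and the orientation problem becomes hard when those sets are discarded.

## 8. Limitations and conclusion

Our results concern the worst case in the sample limit. They do not establish hardness at polynomial sample sizes, or for procedures that use other features of the contingency tables. The constant $r$ is large, and we make no claim for binary or Gaussian variables.

Within this setting, restricting the scored parent sets to the true skeleton turns a polynomial-time learning problem into a $\mathrm{P}^{\mathrm{NP}}$-complete one. Unless $\mathrm P=\mathrm{NP}$, a hybrid algorithm that is always correct and efficient must give its second phase more than the skeleton and its scores.

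## Appendix A: Proofs

### A.1. The optimum of the restricted search

**Lemma 1.** *For every distribution and every DAG $D$, $\mathrm{cost}(D)\ge H(\mathcal V)$, with equality if the distribution factorizes over $D$. If $(G,P)$ has margin $\lambda$, and $D$ lies inside the skeleton of $G$ but is not equivalent to $G$, then $\mathrm{cost}(D)\ge\mathrm{cost}(G)+\lambda$.*

**Proof:** Fix a topological order of $D$, and let $\mathbf{Pre}_X$ be the predecessors of $X$ that are not its parents. The chain rule gives

$$\mathrm{cost}(D)-H(\mathcal V)=\sum_X I(X;\mathbf{Pre}_X\mid\mathbf{Pa}^D_X).$$

This proves the first claim. The sum is at least $I(X;Y\mid \mathbf{Pa}^D_X)$ whenever $Y$ precedes $X$ and is not adjacent to it in $D$. If $D$ omits an edge of $G$, apply this to its endpoints.

Otherwise the graphs disagree on an unshielded triple $X-Z-Y$, where we take $X$ later than $Y$. Here $Z\in\mathbf{Pa}^D_X$ exactly when the triple is a non-collider in $D$, that is, a collider in $G$. Definition 1 applies in both cases. ∎

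### A.2. Making the table public

A *switch* is a path $R_v\to A_v-B_v\to O_v$ in which $A_v$ and $B_v$ have degree two. It is *forward* if $A_v\to B_v$ and *reversed* otherwise. Its *load* is

$$h_v=I(R_v;B_v)-I(R_v;B_v\mid A_v).$$

**Lemma 2.** *Let $(G,P)$ be a network with 256 values per variable, a triangle-free skeleton of maximum degree three, and a family of disjoint switches. Let $\lambda\in(0,1]$ and $c_v\in[0,1]$. Suppose $h_v\le c_v-2\lambda$ at forward switches and $h_v\ge c_v+2\lambda$ at reversed ones.*

*Then some strictly positive distribution is faithful to $G$, has margin $\lambda$, and has domain sizes bounded by an absolute constant $r$. Its domain sizes and local table are computable in polynomial time from the skeleton, the numbers $c_v$, and the directions of the edges other than the edges $A_v-B_v$.*

**Proof:** A *star* is a set $U=\{X\}\cup T$ with $T\subseteq\mathbf{PC}_X$. Define

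$$J(U)=\sum_{S\subseteq T}(-1)^{|S|}H(X\mid S).$$

For an edge, $J$ is the mutual information of its endpoints, whichever is taken as the center. Larger stars have a unique center, since there are no triangles. For a path $X-Z-Y$ we have $J=I(X;Y)-I(X;Y\mid Z)$. Möbius inversion gives

$$H(X\mid S)=\sum_{T\subseteq S}(-1)^{|T|}J(\{X\}\cup T),$$

so it suffices to prescribe $J$ on every star.

The *product* of two networks on $G$ draws from them independently and lets each variable hold the pair of its values. It factorizes over $G$. Entropies, conditional mutual informations and the values $J(U)$ all add under products.

*Gadgets.* Put $\mathrm{sgn}(U)=-1$ if the center has exactly two parents in $U$, and $+1$ otherwise. We claim that for each $t\in(0,1)$ there is a network on $G$ that is constant outside $U$, is binary and strictly positive on $U$, and has $J(U)=\mathrm{sgn}(U)\,t$.

For $|U|=1$, take a biased bit. Otherwise, let the $j$ parents of the center in $U$ be independent fair bits. Let the center be their parity, or a fair bit if $j=0$, and let its children in $U$ copy it. Then $J(U)=1$ for $j=0$ and $J(U)=(-1)^{j+1}$ for $j\ge1$. Now flip the result of each of these assignments independently with probability $q$. At $q=1/2$ we get $J(U)=0$, so continuity proves the claim.

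A gadget on $U$ contributes nothing to $J(U')$ unless $U'\subseteq U$, because $J$ vanishes on a star with a constant member.

*Leveling.* The unfaithful parameters of a discrete network have Lebesgue measure zero (Meek, 1995). We can therefore perturb $P$ to be strictly positive and faithful while changing each load by less than $\lambda$.

Now treat the stars of size $k=4,3,2,1$ in turn. At the start of round $k$ the domain sizes are bounded by an absolute constant, so $|J(U)|\le L_k$ for an absolute integer $L_k$. Give the star $\{R_v,A_v,B_v\}$ the target $c_v$. Give every other star of size $k$ the target $\mathrm{sgn}(U)(L_k+1)$.

No four-vertex star contains $\{R_v,A_v,B_v\}$, so round 4 does not change the loads. Hence, in every round, the target minus the current value has sign $\mathrm{sgn}(U)$ and absolute value in $[\lambda,2L_k+1]$. Multiplying by $2L_k+2$ suitable gadgets on $U$ reaches the target exactly, and disturbs no other star of size at least $k$. Each variable lies in boundedly many stars. The domain sizes therefore stay bounded, and they depend only on the skeleton.

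The only stars whose sign depends on the direction of a switch are the sets $\{R_v,A_v,B_v\}$. All targets are thus computable as claimed.

*Faithfulness and margin.* The final product is strictly positive. It is faithful because its first factor is. The gadgets on an edge $X-Y$ contribute at least $\lambda$ to $I(X;Y\mid S)$ for every $S$. In the gadgets on a path $X-Z-Y$, we have $I(X;Y)=0$ for a collider and $I(X;Y\mid Z)=0$ for a non-collider. The other of these two quantities totals at least $\lambda$, and all variables off the path are constant. This gives the margin. ∎

### A.3. From fixed points to networks

Let $\Gamma$ be a digraph and $F$ a set of vertices such that $\Gamma-F$ is acyclic. A *circuit over $\Gamma$* is a Boolean circuit with one input and one output for each vertex. It may contain a path from input $u$ to output $v$ only if $u\to v$ is an arc of $\Gamma$. Gates have at most two inputs and arbitrary truth tables, and the circuit may use random bits called *coins*. Its *wiring* is its underlying graph.

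**Definition 3.** A *mode* for $(\Gamma,F)$ is a circuit over $\Gamma$ together with random bits $\xi=(\xi_v)$ such that:

1. The coins and the bits $\xi_v$ with $v\in F$ are mutually independent.
2. On input $\xi$, the circuit outputs $\xi$.

**Lemma 3.** *Let $\xi^1,\dots,\xi^M$ be modes with probabilities $p_k$ whose sum is less than one. Suppose that each bit $\xi^k_v$ has one of eight laws $\pi_1,\dots,\pi_8$, where $\pi_1$ is the constant 0.*

*Then there is a network with 256 values per variable, a triangle-free skeleton of maximum degree three, and disjoint switches indexed by the vertices of $\Gamma$. Switch $v$ is reversed exactly when $v\in F$, and*

$$h_v=\sum_k p_kH(\xi^k_v).$$

*Apart from the directions of the switches, the DAG is computable in polynomial time from the wirings alone. Its size is linear in their total size.*

**Proof:** Choose $\sigma=k$ with probability $p_k$, and $\sigma=0$ otherwise, by taking the first success among $M$ independent biased bits. Let $j(v,k)$ index the law of $\xi^k_v$, and put $j(v,0)=1$. Define the variables as follows.

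- $O_v$ copies $B_v$, which is a vector of eight bits. Input $v$ of circuit $k$ is coordinate $j(v,k)$ of $O_v$.
- $R_v$ is the pair consisting of $j(v,\sigma)$ and output $v$ of circuit $\sigma$. That output is taken to be 0 if $\sigma=0$. The variable $A_v$ copies $R_v$.
- $B_v$ is drawn from $\pi_1\times\dots\times\pi_8$. If $v\notin F$, the coordinate named by $A_v$ is then overwritten by the bit in $A_v$.

Compute these selections with two-input gates, and replace fan-out by binary trees of copies. Subdivide every edge outside the switches with a further copy. This gives degree at most three and no triangles. Add unused values so that every domain has size 256.

At a reversed switch, $A_v$ is a sink. A directed cycle would therefore pass through forward switches only, and would give a cycle in $\Gamma-F$. Hence the graph is acyclic.

Condition on $\sigma=k\ge1$. The coins and the $F$-inputs of circuit $k$ have the joint law prescribed by mode $k$. By induction along a topological order of $\Gamma-F$, all its inputs can be coupled to equal $\xi^k$. Every output then equals the corresponding input.

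Thus $B_v$ has the product law for every value of $\sigma$, including 0, and so is independent of $\sigma$. Moreover $R_v=(j,B_v[j])$ with $j=j(v,\sigma)$. It follows that

$$I(R_v;B_v)=\mathbb E\,H(\pi_{j(v,\sigma)})=\sum_kp_kH(\xi^k_v).$$

Finally, $I(R_v;B_v\mid A_v)=0$ because $A_v=R_v$. ∎

### A.4. The rare state

Let $\mathcal C$ be a system of constraints on $\nu\ge2$ Boolean variables. Each constraint involves at most four variables and has at least two satisfying assignments. Put $\gamma=2^{-\nu}$.

The vertices of $\Gamma$ are the *literals* $(x,b)$, for variables $x$ and $b\in\{0,1\}$, and the *tuples* $(C,\alpha)$, for constraints $C$ and satisfying assignments $\alpha$ of the variables of $C$. The tuple $(C,\alpha)$ *contains* the literals $(x,\alpha_x)$. There are arcs

- in both directions between the two literals of a variable;
- in both directions between any two tuples of a constraint;
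- from each literal to the tuples that contain it;
- from every tuple to every literal.

Fix a solution $w$. Call a vertex *true* if it agrees with $w$, and *false* otherwise. Let $F$ consist of the true literals and the false tuples. Every arc of $\Gamma-F$ goes from a true tuple to a false literal, so $\Gamma-F$ is acyclic.

A *stage* $(\mathcal X,\mathcal Y,\mathcal C')$ consists of disjoint sets of variables $\mathcal X,\mathcal Y$ and a set $\mathcal C'\subseteq\mathcal C$ of constraints on $\mathcal X\cup\mathcal Y$. It *isolates* $w$ if $w|_{\mathcal X}$ is the only assignment to $\mathcal X$ that satisfies $\mathcal C'$ together with $w|_{\mathcal Y}$.

The circuit of a stage has one coin. On input $\xi$ it computes

$$z_C=\bigoplus_\alpha\xi_{(C,\alpha)},\qquad t=\mathrm{coin}\wedge\bigwedge_{C\in\mathcal C'}z_C.$$

For $x\in\mathcal X\cup\mathcal Y$ and $C\in\mathcal C'$, its outputs are

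$$\mathrm{out}_{(x,b)}=\xi_{(x,1-b)}\oplus t,\qquad
\mathrm{out}_{(C,\alpha)}=C\big((\xi_{(x,\alpha_x)})_{x}\big)\oplus\bigoplus_{\alpha'\ne\alpha}\xi_{(C,\alpha')}.$$

Here $C(\cdot)\in\{0,1\}$ is the truth value of the constraint. All other outputs are 0. This is a circuit over $\Gamma$, of size linear in the number $|\Gamma|$ of vertices, and its wiring does not depend on $w$.

**Lemma 4.** *Let $s$ have independent bits on $\mathcal X$, independent of the coin, and equal $w$ on $\mathcal Y$. Define $\xi$ as follows.*

- *The false tuples of $\mathcal C'$ hold fresh independent fair bits.*
- *The true tuple of each $C\in\mathcal C'$ holds the bit that makes $z_C=C(s)$.*
- *For $x\in\mathcal X\cup\mathcal Y$, the true literal holds $s_x$ and the false literal holds $s_x\oplus t$.*
- *All other vertices hold 0.*

*If the coin is always 0, or if the stage isolates $w$, then this is a mode.*

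**Proof:** The independence condition holds by construction, and the literal outputs equal the literal inputs. The output at $(C,\alpha)$ equals its input exactly when

$$C\big((\xi_{(x,\alpha_x)})_x\big)=z_C=C(s).$$

If $t=0$, both literals of each $x$ hold $s_x$, so this is true. If $t=1$, then $s$ satisfies $\mathcal C'$, and isolation gives $s=w$ on $\mathcal X\cup\mathcal Y$. Each literal $(x,b)$ then holds $b$. The left side is $C(\alpha)=1=C(s)$. ∎

We use three kinds of mode.

*Live stages.* Suppose the stage isolates $w$. Take $s$ uniform on $\mathcal X$, and let the coin be 1 with probability $\gamma2^{|\mathcal X|}$. Then $\Pr(t=1)=\gamma$. For $x\in\mathcal X$, the true literal has entropy 1. The false literal equals $w_x$ with probability $1/2-\gamma$, so by Pinsker's inequality its entropy is at most $1-2\gamma^2$.

*Idle stages.* Set the coin to 0. Take $s$ uniform on $\mathcal X$, except that one designated variable has entropy $1-\gamma^2$. The two literals of each variable have equal entropy.

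In both kinds of stage, the true literals of $\mathcal Y$ are constant. Every tuple of $\mathcal C'$ is a fair bit, because every constraint has a false tuple.

*Echo modes.* Let $d$ be the least power of two such that no literal is contained in more than $d$ tuples. Number the tuples containing each literal. In echo mode $k\le d$, every tuple that is the $k$th tuple of some false literal holds an independent fair bit. Such tuples are false, so they lie in $F$. Each false literal copies its $k$th tuple, if it has one. Each of these tuples copies back one literal that copies it. All other bits are 0.

This is a mode. Its wiring can be chosen independently of $w$: connect each literal to its $k$th tuple and each tuple to all its literals, and let the truth tables ignore unused inputs. Every false tuple has entropy 1 in some echo mode. True vertices have entropy 0 in all of them.

All bits in these modes are Bernoulli, with parameter $0$, $1$, $\gamma$, $1-\gamma$, $1/2$, $1/2\pm\gamma$, or one fixed parameter of entropy $1-\gamma^2$. These are the eight laws for Lemma 3.

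### A.5. Combining the stages

A *staged system* has leading variables $y_1,\dots,y_m$, with $m\ge0$, some auxiliary variables, and $m+1$ stages. For $i\le m$, the set $\mathcal X_i$ consists of $y_i$ and some auxiliary variables, and $\mathcal Y_i=\{y_1,\dots,y_{i-1}\}$. In the last stage, $\mathcal X_{m+1}$ consists of all auxiliary variables, $\mathcal Y_{m+1}$ of all leading variables, and $\mathcal C_{m+1}=\mathcal C$.

A solution $w$ is *distinguished* if it is isolated by the last stage and by every stage $i\le m$ with $w(y_i)=1$.

**Lemma 5.** *From a staged system one can compute, in polynomial time, an instance with $O((m+d)|\Gamma|)$ variables, maximum degree three and domain sizes at most $r$. Its entries have $O((m+1)\nu+\log d)$ bits.*

*If $w$ is a distinguished solution, then the instance comes from a strictly positive faithful network with margin $2^{-O((m+1)\nu+\log d)}$. The PDAG of that network contains $B_{(x,b)}\to A_{(x,b)}$ exactly when $w_x=b$.*

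**Proof:** Put

$$\rho=\gamma^2/8,\qquad p_i=\rho^i,\qquad g_i=\gamma^2p_i,\qquad \varepsilon=\rho^{m+2}/d.$$

Give stage $i$ probability $p_i$, and each echo mode probability $\varepsilon$. Make stage $i\le m$ idle, with designated variable $y_i$, if $w(y_i)=0$. Make all other stages live. The stages after stage $i$ and the echo modes have total probability

$$\sum_{j=i+1}^{m+2}\rho^j\le2\rho p_i=g_i/4.\tag{1}$$

Let $\beta_v$ be the sum of $p_i$ over the stages in which $v$ is a literal of $\mathcal X_i$ or a tuple of $\mathcal C_i$. This number does not depend on $w$. Define the thresholds $c_v$ by the second column below. The loads given by Lemma 3 satisfy the last two columns.

| $v$ | $c_v-\beta_v$ | $h_v-\beta_v$ if $v\in F$ | $h_v-\beta_v$ if $v\notin F$ |
|---|---|---|---|
| $(y_i,0)$ | $-3g_i/2$ | $-g_i$ | $\le-7g_i/4$ |
| $(y_i,1)$ | $-g_i/2$ | $0$ | $\le-3g_i/4$ |
| auxiliary literal | $-g_{m+1}$ | $0$ | $\le-7g_{m+1}/4$ |
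| tuple | $\varepsilon/2$ | $\ge\varepsilon$ | $0$ |

To check the first two rows, note that the literals of $y_i$ hold 0 before stage $i$. If that stage is idle, it contributes $p_i-g_i$ to both. If it is live, it contributes $p_i$ to $(y_i,1)$ and at most $p_i-2g_i$ to $(y_i,0)$. The remaining modes contribute nothing to the true literal, and at most $g_i/4$ to the false one, by (1).

A true auxiliary literal has entropy 1 in the stages counted by $\beta_v$, and entropy 0 elsewhere. A false one loses at least $2g_{m+1}$ in the last stage and gains at most $g_{m+1}/4$ from the echo modes. A tuple receives exactly $\beta_v$ from the stages, and the echo modes give the last row.

The thresholds lie in $[0,1]$, are multiples of $\varepsilon/2$, and do not depend on $w$. Since $g_i/4\ge\varepsilon$, we have $h_v\ge c_v+\varepsilon/2$ on $F$ and $h_v\le c_v-\varepsilon/2$ off $F$. Apply Lemma 2 with $\lambda=\varepsilon/4$. The resulting instance depends only on the wirings and the thresholds, so it is computed without $w$.

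If $v\in F$, then $R_v\to A_v\leftarrow B_v$ is an unshielded collider, and the PDAG contains $B_v\to A_v$. Otherwise the DAG contains $A_v\to B_v$, so the PDAG does not contain $B_v\to A_v$. ∎

### A.6. Proofs of the main results

**Proof of Theorem 1:** With an NP oracle, binary search finds the least cost of a DAG inside the skeleton, and prefix search finds a DAG attaining it. By Lemma 1 its PDAG is the true one.

Krentel (1988) proved that it is $\mathrm{P}^{\mathrm{NP}}$-complete, under many-one reductions, to decide whether the last variable is 1 in the lexicographically greatest satisfying assignment of a Boolean formula. The all-zero assignment is used if there is none. Negate the variables, and convert to 3-CNF with the gate variables placed last. This shows that the following problem is $\mathrm{P}^{\mathrm{NP}}$-hard. Given a 3-CNF $\varphi$ on $m$ variables and an index $\ell$, decide whether $y^*_\ell=0$, where $y^*$ is the lexicographically least string that satisfies $\varphi$ or equals $1^m$.

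Take leading variables $y_i$ and auxiliary variables $x_{ij}$, for $i,j\le m$. For each $i$ impose the constraints

- (a) $y_i=1\Rightarrow x_{ij}=0$, for each $j$;
- (b) $y_i=0\Rightarrow x_{ij}=y_j$, for each $j\le i$;
- (c) $y_i=0\Rightarrow \kappa(x_{i1},\dots,x_{im})$, for each clause $\kappa$ of $\varphi$;
- (d) $y_i=0\Rightarrow x_{ij}=y_j$, for each $j>i$.

Each involves at most four variables and has at least two satisfying assignments. Let $\mathcal X_i=\{y_i,x_{i1},\dots,x_{im}\}$, and let $\mathcal C_i$ consist of (a), (b) and (c) for index $i$.

Define $w$ by $y=y^*$ and $x_{ij}=(1-y^*_i)y^*_j$. It satisfies all constraints. The last stage isolates it, because (a), (b) and (d) determine $x$ from $y$.

Now suppose $y^*_i=1$, and fix the earlier leading variables as in $y^*$. A solution of $\mathcal C_i$ with $y_i=0$ would make $(x_{i1},\dots,x_{im})$ a solution of $\varphi$ beginning with $y^*_1\cdots y^*_{i-1}0$. This contradicts the choice of $y^*$. So $y_i=1$, and (a) fixes the rest. Thus $w$ is distinguished.

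Lemma 5 gives a valid instance in which the switch $(y_\ell,0)$ answers the question. Let it have $n_0$ variables and margin $\lambda$. Both $n_0$ and $\log(1/\lambda)$ are polynomially bounded.

Take $L$ disjoint independent copies, so that $n=Ln_0$. This preserves faithfulness, positivity and the margin. A polynomially large $L$ ensures that $2^{-n^\delta}\le\lambda$ and $L>2n^{1-\delta}$. A PDAG within SHD $n^{1-\delta}$ of the truth is then correct on the marked switch in a majority of the copies. ∎

**Proof of Theorem 2:** We use two published results.

First, suppose that satisfiability of 3-CNFs with at most one solution can be decided in randomized time $O(2^{c\nu})$ for every $c>0$. Then the same holds for 3-SAT (Calabro et al., 2008).

Second, for every $c>0$, a 3-CNF can be written as an equivalent disjunction of at most $2^{c\nu}$ 3-CNFs on the same variables, with each variable occurring $O_c(1)$ times in each. This takes time $2^{c\nu}\mathrm{poly}(\nu)$ (Impagliazzo, Paturi & Zane, 2001; Impagliazzo & Paturi, 2001).

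Suppose the algorithm in the theorem exists for every $\eta>0$. Fix $c$, and apply the second result to a formula with at most one solution. Each resulting formula also has at most one. Eliminate unit clauses by propagation, and decide trivial formulas directly.

Regard each remaining formula as a staged system with $m=0$. Its solution, if there is one, is distinguished. Since $d=O_c(1)$, Lemma 5 gives an instance with $n\le K_c\nu$ variables and $O(n)$-bit entries, for a constant $K_c$.

Run the algorithm with $\eta=c/K_c$, stopping it at its time bound. Read an assignment from the literal switches and check it. This decides the original formula in time $2^{2c\nu}\mathrm{poly}(\nu)$. As $c$ was arbitrary, the first result contradicts the randomized ETH. ∎

**Proof of Theorem 3:** Let the instance come from $(G,P)$, and put $\lambda=n^{-k}$. A prover sends a DAG $D$ inside the skeleton with rational conditional probability tables, defining a distribution $Q$.

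The verifier samples from $Q$ and estimates its local table to within $\lambda/(8n)$. Polynomially many samples suffice with high probability, since degrees and domains are bounded. The verifier rejects unless every estimate is within $\lambda/(4n)$ of the given entry. An honest prover passes by sending $G$ with the parameters of $P$ rounded to polynomially many bits.

If the estimates are accurate and the test is passed, the costs of any DAG inside the skeleton under $P$ and $Q$ differ by at most $3\lambda/8$. Lemma 1, applied to $Q$, gives

$$\mathrm{cost}_P(D)\le\mathrm{cost}_Q(D)+\tfrac38\lambda\le\mathrm{cost}_Q(G)+\tfrac38\lambda\le\mathrm{cost}_P(G)+\tfrac34\lambda.$$

By Lemma 1 applied to $P$, the DAG $D$ is equivalent to $G$. The verifier can therefore read from $D$ whether the formula is unsatisfiable. Hence $\mathrm{coNP}\subseteq\mathrm{MA}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy (Boppana, Håstad & Zachos, 1987). ∎

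**Proof of Proposition 1:** For an unshielded triple $X-Z-Y$, the scores give $I(X;Y\mid S)$ to within $\lambda/4$ for every $S\subseteq\mathbf{PC}_X$ and every $S\subseteq\mathbf{PC}_Y$. The parents of $X$ or the parents of $Y$ separate the pair, so some estimate is below $\lambda/2$. For any such $S$, Definition 1 shows that the triple is a collider exactly when $Z\notin S$. The PDAG is then computed from the skeleton and the unshielded colliders by the usual orientation rules. ∎
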